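# Almost Sure Nash Equilibrium Generation Is Undecidable For Mixed Populations Of Reinforced And Reactive Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Cittern and Edalat generate a new Nash equilibrium by multiplying selected payoffs of softmax Q-learners whenever the corresponding outcomes occur, while the remaining agents best respond to the last move. They give sufficient criteria for almost sure success. We show that, in two-action games with many agents of both kinds, no computable criterion is both necessary and sufficient. For every rational choice of the learning and reinforcement parameters, almost sure generation is $\Pi^0_2$-complete. This holds for a fixed number of agents, with only one payoff entry varying, and with each learner reinforced at the target and at most one further outcome, in which it plays its target action. The probability of generation cannot be computed to within any error below $1/2$, and the time required has no computable bound even when this probability is one. If only the target is reinforced, we give an exact decidable criterion, so one further outcome per learner is precisely where undecidability begins.

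## 1 Introduction

A designer who rewards self-interested learners in order to move them to a better equilibrium needs to know whether the scheme will work, and how long it will take. Cittern and Edalat [2] study a particularly simple scheme. Each *reinforced* agent is a Q-learner with a set of outcomes whose payoffs are multiplied by $r>1$ every time they occur. Each *reactive* agent best responds to the previous round. The reinforcement set contains the target outcome and, optionally, other outcomes in which the agent plays its target action. In the simulations of [2], an optional outcome speeds up convergence.

The appendix of [2] sets up this model for any division of $n$ agents into the two kinds. It states sufficient criteria for two cases: one reinforced agent, and no reactive agents. It is natural to ask for a criterion covering all populations, and for a bound on the convergence time.

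We show that neither can be computable. Throughout, each agent has two actions and play starts from the initial equilibrium. For any discount factor, exploration parameter, reinforcement factor and common non-negative initial Q value, and any $\varepsilon>0$, we construct games $\Gamma_0,\Gamma_1,\dots$ that differ in a single payoff entry. Each learner has at most one optional outcome. In $\Gamma_N$ the target equilibrium is generated:

- with probability one if and only if the $N$th Turing machine halts on infinitely many inputs;
- with probability at most $\varepsilon$ if that machine halts on no input.

The optional outcomes are responsible. Once they are deleted, every $\Gamma_N$ converges almost surely, and the general problem becomes one of graph reachability. Our games use a large fixed number of agents of each kind, so they lie outside the two cases treated in [2].

The construction exploits two features of the model: rewards grow geometrically, and the learning rate is $1/\nu$ at the $\nu$th update. A learner that is reinforced for $t$ rounds therefore keeps to its action for exponentially many further rounds. Of two such learners, the one with the larger reward holds out longer. A group of reactive agents can watch this race and so compare the numbers of times that two outcomes have occurred, which gives a counter with a sign test.

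Two difficulties remain. A reinforced outcome fixes the action of every agent, so the reactive agents lose their memory whenever they update a counter. We store their place in the program in a second race. Also, every finite sequence of learner actions has positive probability, so the simulation can be corrupted arbitrarily. To obtain probability exactly one, we prove that it almost surely recovers.

Section 2 discusses earlier work and Section 3 recalls the model. Section 4 contains the decidable case, the construction and the main theorem. Section 5 derives the consequences and Section 6 concludes. Two supporting lemmas are proved in the appendices.

## 2 Related Work

Monderer and Tennenholtz [10] study the implementation of outcomes through promised payments, and Zhang et al. [12] give upper and lower bounds on the payments needed to steer no-regret learners. For a single Q-learner, teaching by rewards can require exponentially many steps [13], and the learning rate $1/\nu$ can make convergence exponentially slow in the effective horizon [3]. These are quantitative obstacles, whereas we rule out every computable bound in the model of [2].

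The closest results concern deterministic dynamics. Andrade, Frongillo and Piliouras [1] prove that replicator dynamics in a matrix game can simulate a Turing machine on an invariant submanifold, so that reachability is undecidable. Hirota [5] shows that the basin of a strict equilibrium can have noncomputable probability under replicator dynamics and multiplicative weights. In both works the initial mixed strategy determines the trajectory. Our learners start from a common Q value, see only their realised rewards and randomise in every round, and we determine the exact degree of unsolvability of almost sure success.

Several ingredients are borrowed. Counter machines are classical [9], as is the use of best responses to carry out finite computations (see [4]). The need to control a machine from every configuration goes back to Hooper [6]. Kaminski and Katoen [7] prove that almost sure termination of probabilistic programs is $\Pi^0_2$-complete, and our use of a coin is in the spirit of their reduction. What is new here is that the Q-learners of [2] provide unbounded counters that almost surely make only finitely many errors.

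## 3 Framework

There are $n$ agents, each with actions $1$ and $2$ (written $\beta_{i1}$ and $\beta_{i2}$ in [2]). Agent $i$ has a payoff $U_i(o)>0$ at each outcome $o\in\{1,2\}^n$. We put $NE_{initial}=(2,\dots,2)$ and $NE_{target}=(1,\dots,1)$. Play takes place in rounds $t=1,2,\dots$, and the outcome of round $0$ is taken to be $NE_{initial}$.

### 3.1 Reactive Agents

A reactive agent has fixed payoffs and plays its best response to the other agents' actions in the previous round. We consider only games in which this best response is unique.

### 3.2 Reinforced Agents

A reinforced agent $i$, or *learner*, has a reinforcement set $\eta_i$. When an outcome $o\in\eta_i$ occurs, $U_i(o)$ is replaced by $rU_i(o)$. The reward $D$ in any round is the payoff of the outcome after this replacement, if there is one. The learner's Q-state is the ordinal ranking of its current payoffs. When it plays action $a$ in Q-state $S$ for the $\nu$th time, and the next Q-state is $S'$, it sets

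$$Q(S,a)\leftarrow Q(S,a)+\frac1\nu\Big(D+\delta\max_{a'}Q(S',a')-Q(S,a)\Big).$$

Given the past, learners choose independently, playing $a$ with probability proportional to $k^{Q(S,a)}$. All Q values start at $Q_0$. The parameters $r>1$, $k>1$, $\delta\in[0,1)$ and $Q_0\ge0$ are common to all learners and are fixed from now on. We write $\theta=1-\delta$ and $\log=\log_k$.

**Definition 3.1.** *An instance consists of a game, a division of its agents into the two kinds, and reinforcement sets. It is admissible if:*

1. *$NE_{initial}$ is a Nash equilibrium (NE) of the initial game;*
2. *$NE_{target}\in\eta_i\subseteq\{o:o_i=1\}$ for every learner $i$;*
3. *every reactive agent's best response to $NE_{target}$ is action $1$.*

*The generation time $T$ is the first round after which $NE_{target}$ is a strict NE.*

Items 2 and 3 are the requirements of the $n$-agent condition (C1) of [2], imposed on every agent of the relevant kind.

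## 4 Convergence

Section 4.1 settles the case without optional outcomes. Sections 4.2–4.4 construct and analyse the games $\Gamma_N$.

### 4.1 Reinforcing Only The Target

Draw an edge $o\to o'$ if the reactive agents' actions in $o'$ are their best responses to $o$.

**Proposition 4.1.** *Consider an admissible instance with $\eta_i=\{NE_{target}\}$ for every learner, in which $m\ge1$ occurrences of the target are needed to make it a strict NE. Then $P(T<\infty)=1$ if and only if the target is reachable from the end of every path that starts at $NE_{initial}$ and visits the target fewer than $m$ times.*

*Proof.* Every finite path from $NE_{initial}$ has positive probability, which gives necessity.

For sufficiency, let $U_{\max}$ be the largest initial payoff. Up to time $T$, all Q values lie in $[0,M]$, where $M=\max(Q_0,r^mU_{\max}/\theta)$. Each outgoing edge is therefore taken with probability at least $(1+k^M)^{-n}$. The target has a loop, so from any history before $T$ some path of length at most $L=2^n+m$ completes the generation. Hence $E[T]\le L(1+k^M)^{nL}$. □

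Some condition of this kind is needed even with one learner. Take a learner that is paid $a$ for playing action $a$, and two reactive agents that are each paid $2$ for matching the other and $1$ otherwise. The instance is admissible, but the reactive agents never leave action $2$. Thus Theorem A.1 of [2] needs a further hypothesis when play starts at $NE_{initial}$: its proof assumes that the reactive agents follow the learner's last move. Our games will have no such obstruction.

### 4.2 Reinforcing One Further Outcome

**The program.** Fix a standard pairing bijection $\langle\cdot,\cdot\rangle$. Let $Y_N$ be the set of numbers $\langle a,b\rangle$ such that the $N$th Turing machine halts on input $a$ after exactly $b$ steps. The relation $y\in Y_N$ is primitive recursive, and $\{N:Y_N\text{ is infinite}\}$ is $\Pi^0_2$-complete [11]. We put $\min\emptyset=\infty$.

A *counter program* has finitely many integer counters and finitely many instructions. Instruction $q$ adds $e(q)\in\{-1,0,1\}$ to a counter $c(q)$. It then passes control to $q^+$ if that counter is at least $h(q)$, and to $q^-$ otherwise. The threshold $h(q)$ is either $1$ or the input symbol $N$. The following lemma is proved in Appendix A.

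**Lemma 4.1.** *There is a counter program with a start instruction $q_0$ and one marked instruction, in which only one counter $z$ is compared with $N$, such that for every $N\ge0$:*

*(a) If $Y_N$ is infinite, the marked instruction is executed infinitely often from every instruction and all integer counter values.*

*(b) From $q_0$ with all counters zero, it is executed exactly $|Y_N|$ times, and never in the first $\min Y_N$ steps.*

We fix this program and add an unmarked instruction $q_*$ with both successors equal to $q_0$.

**The learners.** The reactive agents will implement a finite automaton, the *controller*. It has *stations* $\mathrm{call}(q)$ and $\mathrm{test}(q)$ for each instruction $q$, and $\mathrm{reg}(x)$ for each counter $x$. Its states are the pairs (station, position), with position $0$ or $1$, together with an absorbing state *goal*. The initial state is $(\mathrm{test}(q_*),0)$.

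Let $\rho=(1+r)/2$, and let $H>2$ be a constant chosen later. One learner is called the *coin*. Each other learner is attached to one state and has an initial *bonus*:

- Each call or test station has a *senior* with bonus $\rho H$ and a *junior* with bonus $H$, both attached to position $0$.
- Each $\mathrm{reg}(x)$ has a learner $\alpha_x$ at position $0$ with bonus $\rho H$, and a learner $\alpha_x^1$ at position $1$ with bonus $Hr$.
- The station $\mathrm{reg}(z)$ has an additional learner $\alpha_z^N$ at position $1$ with bonus $Hr^N$.

The learners attached to a station form its *crew*. A round is *unanimous* if all learners play $1$. A learner's *bonus outcome* is the outcome in which all learners play $1$ and the controller is in the state to which that learner is attached. Its initial payoff there is its bonus. At every other outcome it is paid $1$ for action $1$ and $2$ for action $2$. Its reinforcement set consists of its bonus outcome and $NE_{target}$. The coin has the same ordinary payoffs and is reinforced only at $NE_{target}$.

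**The controller.** Each station watches a set of learners, its *panel*. If exactly one member $i$ of the panel plays $1$, we say that the round carries the *signal* $i$. A station accepts the following signals.

| Station | Panel | Signal | At position | Next state |
|---|---|---|---|---|
| $\mathrm{call}(q)$ | all test crews | any | $1$ | $(\mathrm{reg}(c(q)),1)$ if $e(q)=-1$, else $(\mathrm{reg}(c(q)),0)$ |
| $\mathrm{reg}(x)$ | all call crews | senior of $\mathrm{call}(q)$, where $c(q)=x$ | $1$ if $e(q)=1$, else $0$ | $(\mathrm{test}(q),0)$ |
| $\mathrm{test}(q)$ | $\alpha_{c(q)},\ \alpha_{c(q)}^{h(q)}$ | $\alpha_{c(q)}$ | $1$ | $(\mathrm{call}(q^+),0)$ |
| | | $\alpha_{c(q)}^{h(q)}$ | $1$ | $(\mathrm{call}(q^-),0)$ |

A round is *marked* if the controller is at the call station of the marked instruction. Outside *goal*, the next state is given by the first rule that applies:

1. If the round is marked and the coin plays $2$, move to *goal*.
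2. If the round is unanimous, switch position within the station.
3. If the round carries an accepted signal, follow the table.
4. Otherwise stay in the same state.

The *value* of counter $x$ is the number of unanimous rounds spent in $(\mathrm{reg}(x),0)$ minus the number spent in $(\mathrm{reg}(x),1)$. A visit to $\mathrm{reg}(x)$ that comes from $\mathrm{call}(q)$ and leaves for $\mathrm{test}(q)$ changes this value by exactly $e(q)$.

**The reactive agents.** Give the states distinct codewords in $\{1,2\}^b$, with the initial state coded by $2\dots2$ and *goal* by $1\dots1$. Write the transition rule as a map $F(\text{word},\text{learners' actions})$, extended arbitrarily to words that code no state. Take two banks of $b$ reactive agents. The $j$th agent of either bank is paid $2$ if its action is the $j$th letter of

$$F(\text{word played by the other bank},\ \text{learners' actions}),$$

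and is paid $1$ otherwise. Best responses are unique, and by induction both banks play the codeword of the current state in every round. In particular, each bonus outcome is a single action profile.

This defines $\Gamma_N$. The initial state is unchanged when all learners play $2$, and a lone deviation lowers a learner's payoff from $2$ to $1$. So $NE_{initial}$ is a strict NE. Since *goal* is absorbing, $\Gamma_N$ is admissible. Only the payoff $Hr^N$ depends on $N$. Each bonus is its owner's largest payoff from the outset, so no Q-state changes before *goal* is reached.

Let $P^*$ be the law of the process in which the coin is forced to play $1$ in marked rounds. Under $P^*$ the controller never reaches *goal*. Let $\pi_t$ be the softmax probability of the coin's action $1$ in round $t$, and put $\bar Q=\max(Q_0,2/\theta)$. The coin's Q values lie in $[0,\bar Q]$, so $\pi_t$ is bounded away from $0$ and $1$.

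**Lemma 4.2.** *We have*

$$P(T=\infty)=E^*\Big[\prod_{t\text{ marked}}\pi_t\Big],\qquad P(T>t)\ge P^*(\text{no round up to }t\text{ is marked}).$$

*Proof.* The target occurs only in *goal*, so generation requires reaching *goal*. From then until $T$, all rewards are at most $2r$. The Q values therefore stay bounded, and the target occurs in each round with probability bounded below. Thus, almost surely, $T<\infty$ if and only if *goal* is reached.

A finite history that does not lead to *goal* has $P$-probability equal to its $P^*$-probability times the product of $\pi_t$ over its marked rounds. Summing over histories of a given length gives the inequality, and letting the length grow gives the identity. □

### 4.3 Regular Plays

In this subsection we work under $P^*$. Put $\lambda=2r/(1+r)$, so that $1<\lambda\le\rho$ and $\rho/r=1/\lambda$. Put $p=2/\theta$, and fix $\gamma\in(0,1/2)$ with

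$$\lambda(1-2\gamma)>(1+\gamma)^3,\qquad \delta(1+\gamma)<1-2\gamma. \tag{1}$$

Let $A_i(t)$ and $B_i(t)$ be learner $i$'s Q values for actions $1$ and $2$ after round $t$. Set $g_i(t)=\max(0,A_i(t-1)-B_i(t-1))$ if $i$ plays $2$ in round $t$, and $g_i(t)=0$ otherwise. Given constants $C_0,c_0>0$ and an integer $\tau$, we call a play *$\tau$-regular* if:

- **(G1)** $g_i(t)\le(1+\gamma)\log(t+\tau)$ for all $i$ and all $t\ge1$.
- **(G2)** $\sum_{s\le t}g_i(s)^p\le C_0t$ for all $i$ and all $t\ge\tau$.
- **(G3)** For every real $t\ge\tau$, at least $c_0t$ rounds in $(t,(1+\gamma)t]$ are unanimous.
- **(G4)** For every set $O$ of outcomes and all integers $t'>t\ge\tau$: if the conditional probabilities of $O$ in the rounds of $(t,t']$, each given its past, sum to at least $2\ln t$, then $O$ occurs in one of these rounds.

The next lemma is proved in Appendix B.

**Lemma 4.3.** *There are $C_0,c_0>0$, independent of $H$ and $N$, such that $P^*(\text{the play is }\tau\text{-regular})\to1$ as $\tau\to\infty$, uniformly in $H$ and $N$.*

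The rest of the subsection is deterministic. **We fix a $\tau$-regular play, with $\tau\ge\tau_0$ and $H\le\tau^{13}$.** Here $\tau_0$ is a sufficiently large constant independent of $H$ and $N$. Every $o(1)$ tends to zero as $\tau\to\infty$, uniformly in $H$, $N$, the play and the times considered.

Let $n_i(t)$ count the plays of action $1$ by $i$ up to round $t$. Let $R_i(t)$ be the last bonus reward it has received by then, or $0$ if there is none. The value $A_i(t)$ is the average of the $n_i(t)$ non-negative update targets $D+\delta\max Q$, and every update is a convex combination. Hence

$$A_i(t)\ge R_i(t)/t,\qquad \max(A_i(t),B_i(t))\le\max(\bar Q,R_i(t)/\theta). \tag{2}$$

Similarly, any bound $M\ge\bar Q$ on both Q values *persists* for as long as the learner receives no bonus.

When $i$ plays $2$ in round $t$, its update target is $2+\delta(B_i(t-1)+g_i(t))$. Induction with (G1) gives

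$$B_i(t)\le\bar Q+(2/\theta)\log(t+\tau). \tag{3}$$

Combining (2), (3) and (G1), we obtain

$$R_i(t-1)\ge(t+\tau)^2\quad\Longrightarrow\quad i\text{ plays }1\text{ in round }t. \tag{4}$$

A *phase* is a maximal interval of rounds spent at one station. Phase $j$ occupies $(t_{j-1},t_j]$, with $t_0=0$. Whatever signals occur, the panel of a phase is disjoint from its crew, and the panel of phase $j+1$ contains exactly two members of the crew of phase $j$. We call phase $j$ *long* if $t_j\ge(t_{j-1}+\tau)^2$. We call it *heavy* if $R_i(t_j)\ge(t_j+\tau)^6$ for every $i$ in its crew.

**Lemma 4.4.** *Every phase ends. Moreover, there is a constant $c_1>0$ such that:*

*(a) If phase $j$ is heavy, then phase $j+1$ is long.*

*(b) Suppose that phase $j$ is long, and put $\sigma=t_{j-1}+\tau$. Every member $i$ of its crew satisfies*

$$R_i(t)\ge e^{c_1t}\max\big(1,R_i(\lfloor t/(1+\gamma)\rfloor)\big)\qquad(2\sigma\le t\le t_j) \tag{5}$$

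*and plays $1$ throughout $(2\sigma,t_j]$. The phase is heavy, and $t_{j+1}\ge e^{c_1t_j/3}$.*

*(c) All but finitely many phases are long. If $H=\tau^{13}$, every phase after the first is long.*

*Proof.* In a phase that never ends, the panel receives no bonus, so its Q values are bounded. By (G3) both positions are occupied infinitely often. The conditional probabilities of an accepted signal then have infinite sum, contradicting (G4).

(a) There is no signal while two panel members play $1$. So (4) gives

$$(t_{j+1}+\tau)^2>\min\{R_i(t_j): i\text{ in the crew of phase }j\}. \tag{6}$$

If phase $j$ is heavy, then $t_{j+1}>(t_j+\tau)^3-\tau\ge(t_j+\tau)^2$.

(b) The interval $(t/(1+\gamma),t]$ lies within the phase and, by (G3), contains at least $c_0t/2$ unanimous rounds. These alternate between the two positions, so each crew member receives at least $c_0t/5$ bonuses in it. This proves (5) with $c_1=(c_0/5)\ln r$. The other claims follow from (4), (5) and (6).

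(c) By (a) and (b), it suffices to find one heavy phase. Let $t=t_J$, with $J$ large. We claim that at some station every crew member has received at least $\sqrt t$ bonuses by time $t$.

Suppose that no call or test station has this property. Each call or test phase contains a unanimous round at position $0$, and two of every three consecutive phases are of these kinds. Hence $J=O(\sqrt t)$. By (G3), some station has had $\Omega(t)$ unanimous rounds. The numbers at its two positions differ by at most $J$, so both exceed $\sqrt t$. This proves the claim.

The last phase $j\le J$ at this station is heavy, since $r^{\sqrt t}\ge(t+\tau)^6$ for large $J$.

Finally, let $H=\tau^{13}$. If phase $1$ is long, it is heavy by (b). Otherwise $t_1<\tau^2$, and each crew member has received a bonus of at least $H\ge(t_1+\tau)^6$. So phase $1$ is heavy in either case. □

The following lemma shows that a race is decided correctly even when the rewards differ only by the factor $\lambda$.

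**Lemma 4.5.** *Let phase $j$ be long and put $s=t_j$. Let $w$ and $\ell$ be the two members of its crew on the next panel. Suppose that:*

- *$R_w(s)\ge\lambda R_\ell(s)$;*
- *every other member of that panel has both Q values at most $\sqrt s$ after round $s$;*
- *the next station accepts the signal $w$ at some position.*

*Then phase $j+1$ ends with the signal $w$.*

*Proof.* **Step 1: the Q values at time $s$.** Let $i\in\{w,\ell\}$ and $s'=\lfloor s/(1+\gamma)\rfloor$. By Lemma 4.4(b), $i$ plays $1$ throughout $(s',s]$, and $n_i(t)\ge t-2\sqrt s$ on $[s',s]$. By (2), (3) and (5), we also have $A_i\ge B_i$ on $[s',s]$. So, if $D_t$ is the reward in round $t$, the quantity $Z(t)=n_i(t)A_i(t)$ satisfies

$$Z(t)=\Big(1+\frac{\delta}{n_i(t-1)}\Big)Z(t-1)+D_t\qquad(s'<t\le s).$$

The product of the factors in brackets is at most $n_i(s)/n_i(s')=1+\gamma+o(1)$. By (2) and (5), $Z(s')=o(R_i(s))$. The bonuses form a geometric progression and the ordinary rewards total at most $s$, so

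$$\sum_{s'<t\le s}D_t=\Big(\frac r{r-1}+o(1)\Big)R_i(s).$$

Thus the ratio of $Z(s)$ to $\frac r{r-1}R_i(s)$ lies between $1-o(1)$ and $1+\gamma+o(1)$. Since $n_i(s)=(1-o(1))s$, we get

$$A_w(s)\ge\Big(\frac{\lambda}{1+\gamma}-o(1)\Big)A_\ell(s). \tag{7}$$

**Step 2: $w$ holds out.** Let $u$ be the least integer $u\ge s$ with $A_\ell(s)(s/u)^\theta\le(1-2\gamma)\log u$, and put $u'=\lfloor(1+\gamma)u\rfloor$. Since $A_\ell(s)\ge e^{c_1s}/s$, we have $\log u=\Omega(s)$. Minimality of $u$, together with (3), gives

$$A_\ell(s)(s/u)^\theta=(1-2\gamma-o(1))\log u,\qquad B_w(s),\,B_\ell(s)=o(\log u). \tag{8}$$

We will use the estimate $\prod_{\nu=a+1}^{b}(1-\theta/\nu)=(1+O(1/a))(a/b)^\theta$, which holds uniformly in $b\ge a$.

Let $s\le t<u'$, and suppose that $w$ has played $1$ throughout $(s,t]$. The $\nu$th update multiplies $A_w$ by at least $1-\theta/\nu$, and $B_w$ is unchanged. By (7) and (8),

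$$A_w(t)-B_w(t)\ge(1-o(1))A_w(s)(s/u')^\theta-B_w(s)\ge\Big(\frac{\lambda(1-2\gamma)}{(1+\gamma)^2}-o(1)\Big)\log u.$$

By (1), this exceeds $(1+\gamma)\log(t+1+\tau)$. So (G1) implies that $w$ plays $1$ in round $t+1$ as well. By induction $w$ plays $1$ throughout $(s,u']$, and any signal of phase $j+1$ in this interval is $w$. It remains to show that $t_{j+1}\le u'$. Suppose otherwise, so that the panel receives no bonus in $(s,u']$.

**Step 3: the values of $\ell$ fall.** We first show that

$$B_\ell(t)\le(1-2\gamma)\log u\qquad(s\le t\le u). \tag{9}$$

Until $\ell$ first plays $2$ in $(s,u]$, this follows from (8). Just before that play, (G1) bounds both of its Q values by $(1+\gamma+o(1))\log u$, and this bound persists. Every update target for $B_\ell$ in $(s,u]$ is therefore at most $(\delta(1+\gamma)+o(1))\log u$. Now (1) gives (9).

Suppose that $A_\ell(t)>(1-\gamma)\log u$ for all $t\in[s,u]$. Then $A_\ell-B_\ell>\gamma\log u$ on this interval. By (G2), $\ell$ plays $2$ in at most $C_0u/(\gamma\log u)^p=o(u)$ rounds of $(s,u]$, so $n_\ell(u)=(1-o(1))u$. Its updates for action $1$ have the form $A_\ell\leftarrow(1-\theta/\nu)A_\ell+1/\nu$. Hence

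$$A_\ell(u)\le1/\theta+(1+o(1))A_\ell(s)(s/u)^\theta\le(1-2\gamma+o(1))\log u,$$

a contradiction. So both Q values of $\ell$ are at most $(1-\gamma)\log u$ at some time in $[s,u]$, and this bound persists until $u'$.

**Step 4: the signal occurs.** In each round of $(u,u']$, given the past:

- $w$ plays $1$ with probability at least $1/2$;
- $\ell$ plays $2$ with probability at least $1/(1+u^{1-\gamma})$;
- each other panel member plays $2$ with probability at least $1/(1+k^{\sqrt s})=u^{-o(1)}$.

By (G3), at least $c_0u/3$ of these rounds are spent at a position that accepts $w$. The conditional probabilities of an accepted signal therefore sum to at least $u^{\gamma-o(1)}\ge2\ln u$. By (G4) the phase ends by round $u'$, a contradiction. □

**Lemma 4.6.** *From some call phase onwards, the successive call stations and counter values follow the counter program exactly. If $H=\tau^{13}$, they do so from phase $2$, starting at $q_0$ with all counters zero.*

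*Proof.* Let phase $j$ be a long phase at $\mathrm{call}(q)$, and suppose that either $j=2$ or phase $j-1$ is long. By Lemma 4.4(c), this holds for all but finitely many call phases, and for all of them if $H=\tau^{13}$. We show that instruction $q$ is executed correctly. Write $x=c(q)$ and $h=h(q)$.

The senior of $\mathrm{call}(q)$ has $\rho\ge\lambda$ times the bonus reward of the junior. The other members of the next panel belong to other call stations. If $j=2$, they have received no bonus. Otherwise they have received none since time $t_{j-2}\le\sqrt{t_{j-1}}$, so by (2) their Q values are at most

$$\max\big(\bar Q,\ \tau^{13}r^{1+\sqrt{t_{j-1}}}/\theta\big).$$

Here $t_{j-1}\ge\tau^2$ and $t_j\ge e^{c_1t_{j-1}/3}$. In both cases their Q values are at most $\sqrt{t_j}$. By Lemma 4.5, the phase at $\mathrm{reg}(x)$ ends with the senior's signal. So the counter changes by $e(q)$ and the controller moves to $\mathrm{test}(q)$.

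Phase $j+1$ is long by Lemma 4.4. If $\xi$ is the new value of the counter, then at the end of this phase

$$R_{\alpha_x}/R_{\alpha_x^h}=\rho\,r^{\xi-h}.$$

This ratio is at least $\lambda$ if $\xi\ge h$, and at most $1/\lambda$ otherwise. The panel of $\mathrm{test}(q)$ has no other members. By Lemma 4.5 again, the controller moves to $\mathrm{call}(q^+)$ in the first case and to $\mathrm{call}(q^-)$ in the second. □

### 4.4 The Probability Of Generation

**Theorem 4.1.** *Let $r>1$, $k>1$, $\delta\in[0,1)$, $Q_0\ge0$ and $\varepsilon\in(0,1)$. There are an integer $H$ and admissible instances $\Gamma_N$, $N\ge0$, with $|\eta_i|\le2$ for every learner, which are identical except for one payoff equal to $Hr^N$, such that:*

*(a) $P(T<\infty)=1$ if and only if $Y_N$ is infinite.*

*(b) $P(T\le t)\le\varepsilon$ for every integer $t\le\min Y_N$. In particular, $P(T<\infty)\le\varepsilon$ if $Y_N$ is empty.*

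*(c) If every $\eta_i$ is reduced to $\{NE_{target}\}$, then $P(T<\infty)=1$ for every $N$.*

*Proof.* By Lemma 4.3, there is an integer $\tau_*\ge\tau_0$ such that the play is $\tau_*$-regular with $P^*$-probability at least $1-\varepsilon$, for all $H$ and $N$. Set $H=\tau_*^{13}$.

(a) By Lemma 4.3, $P^*$-almost every play is $\tau$-regular for some $\tau\ge\tau_*$, and then $H\le\tau^{13}$. By Lemma 4.6, such a play eventually follows the program from some configuration. If $Y_N$ is infinite, Lemma 4.1(a) gives infinitely many marked rounds. The product in Lemma 4.2 then vanishes almost surely, so $P(T=\infty)=0$.

A $\tau_*$-regular play follows the program from $q_0$ with all counters zero. If $Y_N$ is finite, it has finitely many marked rounds, by Lemma 4.1(b) and because every phase ends. The product is then positive with probability at least $1-\varepsilon$, so $P(T=\infty)>0$.

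(b) Each instruction takes at least one round. By Lemma 4.1(b), a $\tau_*$-regular play has no marked round up to time $\min Y_N$. Apply the inequality in Lemma 4.2.

(c) The successor graph of the program does not depend on $N$. Applying Lemma 4.1(a) to any input for which $Y_N$ is infinite shows that the marked instruction is reachable in this graph from every instruction. The learners can produce any sequence of unanimous rounds and signals. So *goal*, and hence the target, is reachable from every state of the controller, and Proposition 4.1 applies. □

The Q-states are constant before *goal*, and the arguments used after *goal* and in part (c) need only bounded Q values. The theorem therefore also holds for the single-state learners mentioned in Section 3.3 of [2].

## 5 Consequences

**Corollary 5.1.** *Fix any rational values of $r$, $k$, $\delta$ and $Q_0$ in the ranges above, and consider admissible instances with rational payoffs. Each of the following holds, and remains true for a fixed number of agents and reinforcement sets of size at most two.*

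*(a) The set of instances with $P(T<\infty)=1$ is $\Pi^0_2$-complete.*

*(b) For each $a<1/2$, no algorithm computes $P(T<\infty)$ with additive error at most $a$.*

*(c) For every $\varepsilon>0$ and every computable function $f$ from instances to integers, some instance $\Gamma$ has $P(T<\infty)=1$ and $P(T\le f(\Gamma))\le\varepsilon$.*

*Proof.* The map $N\mapsto\Gamma_N$ is computable, so Theorem 4.1(a) gives hardness in (a). The number $P(T\le t)$ is a finite sum of products of softmax probabilities, and can be computed to any precision. Hence the condition $\forall j\,\exists t:\ P(T\le t)>1-1/j$ is $\Pi^0_2$.

Given a Turing machine $M$, we can compute the index $N(M)$ of a machine that ignores its input and runs $M$ on a blank tape. Then $Y_{N(M)}$ is infinite if $M$ halts and empty otherwise. An algorithm as in (b), applied to the instances of Theorem 4.1 with $\varepsilon<1-2a$, would decide whether $M$ halts.

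For (c), suppose that $\min Y_N<f(\Gamma_N)$ whenever $Y_N$ is infinite. We could then decide whether $M$ halts by testing each $y<f(\Gamma_{N(M)})$ for membership in $Y_{N(M)}$. So some infinite $Y_N$ has $\min Y_N\ge f(\Gamma_N)$, and Theorem 4.1(a) and (b) apply. □

Part (a) also limits criteria that are merely sufficient. A $\Pi^0_2$-complete set is not recursively enumerable. So any sound criterion for almost sure generation that can be verified by a finite computation, even with the help of a certificate, misses infinitely many of the convergent games $\Gamma_N$.

## 6 Conclusion

In mixed populations, almost sure equilibrium generation is a reachability question when only the target is reinforced. It becomes $\Pi^0_2$-complete when each learner may also be reinforced at one further outcome in which it plays its target action. Any computable extension of the criteria of [2] must therefore be incomplete or restricted to a smaller class of instances.

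We have not tried to minimise the number of agents, and we do not know how few learners suffice. In particular, our races need several learners at once, so the case of one learner with optional outcomes remains open. It would also be interesting to know whether undecidability survives additive reinforcement or a constant learning rate.

# Appendices

## A The Counter Program

*Proof of Lemma 4.1.* Call a program *bounded* if it is built by sequencing from:

- the steps $x\leftarrow x\pm1$;
- loops "while $x<h$ do $x\leftarrow x+1$", with $h\in\{1,N\}$;
- loops "while $x\ge1$ do $(x\leftarrow x-1;\ \Pi)$", where $\Pi$ is a bounded, possibly empty, program that does not change $x$.

Such programs translate directly into our instructions. By structural induction, a bounded program terminates when started at any of its instructions with any integer counter values.

The following operations are bounded programs.

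- *Reset $x$.* Decrement $x$ while $x\ge1$, increment it while $x<1$, and decrement it once. The result is $0$ from any initial value.
- *Copy $x$ to $x'$.* Reset $x'$ and a scratch counter. While $x\ge1$, decrement $x$ and increment both of them. Then transfer the scratch counter back to $x$. This always preserves $x$, and it sets $x'=x$ if $x\ge0$.
- *Repeat $\Pi$ exactly $x$ times, for $x\ge0$.* Copy $x$ to a fresh counter and count that counter down.
- *Load $N$.* Reset $z$, then increment it while $z<N$.

Every primitive recursive function is computed by a program built from resetting, copying, incrementing and repetition [8]. Our program repeats the following pass for ever, and $q_0$ is its first instruction.

1. Reset every counter except $y$.
2. Load $N$, and copy $y$ to a working counter.
3. Without changing $y$, compute $v=1$ if the copy belongs to $Y_N$ and $v=0$ otherwise.
4. While $v\ge1$, decrement $v$. This decrement is the marked instruction.
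5. Increment $y$.

A pass is a bounded program, so from any configuration the current pass ends. Each later pass increases $y$ by one. Each such pass that starts with $y\ge0$ executes the marked instruction once if $y\in Y_N$, and not at all otherwise. Both claims follow. □

## B Regularity Of Play

*Proof of Lemma 4.3.* No constant below depends on $H$ or $N$. We use the following fact three times. If $(X_s)$ is adapted and $E[X_s^2\mid\text{past}]\le V$, then for each $a>0$, with probability at least $1-4V/(a^2\tau)$,

$$\Big|\sum_{s\le t}\big(X_s-E[X_s\mid\text{past}]\big)\Big|\le at\qquad\text{for all real }t\ge\tau. \tag{10}$$

This follows from the maximal inequality for square-integrable martingales, applied on each interval $[2^j\tau,2^{j+1}\tau]$.

**(G1).** A learner with $A_i-B_i=y$ plays $2$ with probability at most $k^{-y}$. So a given learner violates (G1) in round $t$ with probability at most $(t+\tau)^{-1-\gamma}$. The sum over learners and rounds is $O(\tau^{-\gamma})$.

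**(G2).** The first two conditional moments of $g_i(s)^p$ are at most $\sup_{y\ge0}y^pk^{-y}$ and $\sup_{y\ge0}y^{2p}k^{-y}$. Apply (10) with $a=1$.

**(G4).** Fix $O$ and $t$, and let $\phi_s$ be the conditional probability of $O$ in round $s$. Since $(1-\phi)e^\phi\le1$, the process

$$\mathbf 1\{O\text{ does not occur in }(t,t']\}\ \exp\Big(\sum_{t<s\le t'}\phi_s\Big),\qquad t'\ge t,$$

is a non-negative supermartingale starting at $1$. It reaches $t^2$ with probability at most $t^{-2}$. Summing over $t\ge\tau$ and the finitely many sets $O$ gives $O(1/\tau)$.

**(G3).** We show that a learner can strongly favour action $2$ in only a small fraction of rounds. Fix a learner $i$. Let $b_m$ be the value of $B_i$ after its $m$th play of action $2$, and let $y_m$ be the value of $g_i$ in that round. Then

$$b_m=\Big(1-\frac\theta m\Big)b_{m-1}+\frac{2+\delta y_m}{m}.$$

We have $b_0\le\bar Q$, $2\le\theta\bar Q$ and $\prod_{\nu=j+1}^m(1-\theta/\nu)\le2(j/m)^\theta$. Therefore

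$$b_m-\bar Q\le2m^{-\theta}\sum_{j\le m}j^{-\delta}y_j\le C\Big(\frac1m\sum_{j\le m}y_j^p\Big)^{1/p}. \tag{11}$$

The last step is Hölder's inequality, using $\delta p/(p-1)<1$, which holds because $\theta p>1$.

Let $L>\bar Q$. Call a round *bad for $i$* if the conditional probability that $i$ plays $1$ is less than $1/(1+k^L)$. Since $A_i\ge0$, we have $B_i>L$ at the start of such a round.

Assume (G2), and let $t\ge\tau$. If a round up to $t$ is bad for $i$, then by (11) the number $m$ of earlier plays of action $2$ satisfies

$$1\le m\le C^pC_0\,t/(L-\bar Q)^p.$$

So $i$ plays $2$ in at most $C^pC_0t/(L-\bar Q)^p$ bad rounds up to $t$. In each bad round it plays $2$ with conditional probability at least $1/2$. Applying (10) to the indicator that a round is bad for $i$ and $i$ plays $2$, we find that at most

$$2C^pC_0\,t/(L-\bar Q)^p+2at$$

rounds up to $t$ are bad for $i$.

Choose $L$ large and $a$ small. Then, with probability $1-O(1/\tau)$, for every $t\ge\tau$ at most $\gamma t/8$ rounds up to $t$ are bad for some learner. For large $\tau$, the interval $(t,(1+\gamma)t]$ consequently contains at least $\gamma t/2$ rounds that are bad for no learner. If there are $d$ learners, each of these rounds is unanimous with conditional probability at least $(1+k^L)^{-d}$. A last application of (10), to the indicator of unanimity, gives (G3) with $c_0=\gamma(1+k^L)^{-d}/4$. □

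## References

[1] G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

[2] D. Cittern and A. Edalat. Reinforcement learning for Nash equilibrium generation. Imperial College London. Full version, with appendix.

[3] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5:1–25, 2003.

[4] A. Fabrikant and C. H. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. In *Proceedings of SODA*, 2008.

[5] D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.

[6] P. K. Hooper. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, 31(2):219–234, 1966.

[7] B. L. Kaminski and J.-P. Katoen. On the hardness of almost-sure termination. In *Proceedings of MFCS*, 2015.

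[8] A. R. Meyer and D. M. Ritchie. The complexity of loop programs. In *Proceedings of the 22nd ACM National Conference*, pages 465–469, 1967.

[9] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[10] D. Monderer and M. Tennenholtz. k-Implementation. *Journal of Artificial Intelligence Research*, 21:37–62, 2004.

[11] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[12] B. H. Zhang, G. Farina, I. Anagnostides, F. Cacciamani, S. M. McAleer, A. A. Haupt, A. Celli, N. Gatti, V. Conitzer, and T. Sandholm. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

[13] X. Zhang, S. K. Bharti, Y. Ma, A. Singla, and X. Zhu. The sample complexity of teaching-by-reinforcement on Q-learning. arXiv:2006.09324, 2020.
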